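\documentclass[aps,prl,reprint,a4paper]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\km}{k_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{Entropy of degree-corrected blockmodels beyond the structural cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count, up to a factor $1+o(1)$, the simple graphs with prescribed degrees and prescribed numbers of edges between blocks of nodes. The only condition on the degrees is that the $\km$ largest of them sum to $o(E)$, where $\km$ is the maximum degree and $E$ is the number of edges. The number of blocks is bounded, and each pair of blocks carries either no edges or at least a fixed fraction of them. The count is an explicit factor times a Bethe partition function, which is obtained from a rapidly converging iteration. The case of one block gives the asymptotic number of simple graphs with power-law degrees for every exponent $\gamma>2$, where earlier formulas needed at least $\gamma>5/2$. It also covers every degree sequence with $\km=o(\sqrt E)$. As an application, we show that the minimum description length criterion, built on this entropy and restricted to partitions of the above kind, finds with high probability no blocks in a uniformly random graph with the given degrees.
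\end{abstract}

\maketitle

To choose a partition of a network by minimum description length (MDL), one has to know how many networks are compatible with each candidate~\cite{mdl}. For the degree-corrected blockmodel~\cite{karrer}, this means counting the simple graphs with given degrees and given numbers of edges between blocks. The entropy used in Ref.~\cite{mdl} is a sparse approximation~\cite{entropy}, which neglects the exclusion of parallel edges. It stops being valid when degrees exceed the \emph{structural cutoff}, of order $\sqrt E$~\cite{boguna}, as they do in scale-free networks with exponent $2<\gamma<3$. Ref.~\cite{mdl} points out that the resulting error can masquerade as block structure, and leaves open the search for a general remedy. Later work has treated multigraphs exactly~\cite{nonparametric} and has studied many related ensembles~\cite{garlaschelli,wegner}.

The difficulty is already present with one block, where it is the classical problem of enumerating graphs by degree sequence. Asymptotic formulas are known for bounded degrees~\cite{bender}, for $\km=o(E^{1/3})$~\cite{mw91}, and for a bounded second moment~\cite{janson}. Others hold for nearly regular sequences~\cite{mw90,liebenau}, and for classes of sequences with average degree linear in the number of nodes~\cite{barvinok} or growing as a power of it~\cite{isaev}. For heavy tails, the strongest result we know is that of Gao and Wormald~\cite{gaowormald}. It reaches $\gamma>5/2$ when the degree frequencies are bounded by a power law, and $\gamma>1+\sqrt3$ for sequences resembling independent samples from one. Here we obtain a single formula which holds whenever the $\km$ largest degrees sum to $o(E)$. This includes all $\gamma>2$, and the average degree may be bounded or growing. The formula extends to a bounded number of blocks, provided that the nonzero edge counts between them are of order $E$.

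\emph{The model ---} There are $N$ labelled nodes, with degrees $k_i\ge1$ and labels $b_i$ which divide them into $B$ nonempty blocks. The number of edges between blocks $r$ and $s$ is $m_{rs}$, and $e_{rs}=(1+\delta_{rs})m_{rs}$. These parameters must satisfy
\[
e_r\equiv\sum_se_{rs}=\sum_{i\in r}k_i,\qquad \sum_re_r=2E .
\]
Let $\Omega$ be the number of undirected simple graphs which realize them, so that $\mathcal S_c=\ln\Omega$ is the microcanonical entropy.

We fix $c_0>0$ and call the parameters \emph{admissible} if each $e_{rs}$ is either zero or at least $c_0E$. This implies $B\le2/c_0$. Sums and products over $r\le s$ always omit the pairs with $e_{rs}=0$. Our small parameter is
\begin{equation}\label{eq:eps}
\eps=\frac{\text{sum of the $\km$ largest degrees}}{2E}.
\end{equation}
It bounds the fraction of all half-edges which can belong to the neighbors of a single node. The condition $\eps\to0$ was used by Gao and Ohapkin~\cite{gaoohapkin} to estimate edge probabilities.

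\emph{The entropy ---} We introduce a number $x_{ij}>0$ for every ordered pair of distinct nodes, and symmetric weights $t_{rs}\ge0$ which vanish exactly when $e_{rs}$ does. Write $t_{ij}=t_{b_ib_j}$ and $a_{ij}=t_{ij}x_{ji}$. Let $a_i$ be the list $(a_{ij})_{j\ne i}$, and let $a_{i\setminus j}$ be this list without entry $j$. With $\sigma_n$ the $n$th elementary symmetric polynomial, the \emph{cavity equations} are
\begin{gather}
x_{ij}=\frac{\sigma_{k_i-1}(a_{i\setminus j})}{\sigma_{k_i}(a_{i\setminus j})},\label{eq:x}\\
\sum_{\substack{i\in r,\ j\in s\\ i\ne j}}p_{ij}=e_{rs},\qquad
p_{ij}\equiv\frac{t_{ij}x_{ij}x_{ji}}{1+t_{ij}x_{ij}x_{ji}}.\label{eq:t}
\end{gather}
The corresponding Bethe partition function is
\begin{equation}\label{eq:Z}
\Z=\prod_{r\le s}t_{rs}^{-m_{rs}}\,
\frac{\prod_i\sigma_{k_i}(a_i)}{\prod_{i<j}(1+t_{ij}x_{ij}x_{ji})}.
\end{equation}
The equations and $\Z$ are invariant under the rescaling
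\begin{equation}\label{eq:gauge}
x_{ij}\to\lambda_{b_i}x_{ij},\qquad t_{rs}\to t_{rs}/(\lambda_r\lambda_s).
\end{equation}

We solve the equations in \emph{rounds}, starting from $x_{ij}=k_i$. A round first determines each $t_{rs}$ from Eq.~\ref{eq:t}, whose left side is increasing in $t_{rs}$. It then updates all $x_{ij}$ by Eq.~\ref{eq:x}. Finally it multiplies the $x_{ij}$ with $i\in r$ by a common factor, chosen so that $x_{ij}=k_i$ for one fixed reference pair with $i\in r$.

\begin{theorem}\label{thm}
Fix $c_0$, and consider any sequence of admissible parameters with $\eps\to0$.

(a) For small $\eps$ the rounds converge to a solution of Eqs.~\ref{eq:x} and~\ref{eq:t} with $x_{ij}=k_i[1+O(\eps)]$. Up to rescaling, no other solution has all $x_{ij}/k_i$ in a certain fixed neighborhood of $1$. After $2l$ rounds the error in $\ln\Z$ is at most $E(C\eps)^{l+1}$, where $C$ depends only on $c_0$.

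(b) With $\Z$ evaluated at this solution,
\begin{equation}\label{eq:main}
\Omega=[1+o(1)]\;e^{\Theta}\,
\frac{\prod_r\sqrt{2\pi e_r}}{\prod_{r\le s}\sqrt{2\pi m_{rs}}}\;\Z ,
\end{equation}
where
\[
\Theta=\frac12\sum_r\frac{e_{rr}}{e_r}-\frac14\sum_{rs}\frac{e_{rs}^2}{e_re_s}.
\]
In particular, the number of simple graphs with a given degree sequence of even sum and with $\eps\to0$ is
\begin{equation}\label{eq:one}
\Omega=[1+o(1)]\,\sqrt2\,e^{1/4}\,\Z .
\end{equation}
\end{theorem}

The entropy is thus determined up to an additive $o(1)$. The proof is given in the Supplemental Material.

\emph{Range of validity ---} Since $\eps\le\km^2/2E$, the theorem covers all degree sequences with $\km=o(\sqrt E)$, however irregular. It also allows much larger degrees. For any $L>0$ we have
\[
2E\eps\le L\km+\sum_{i:\,k_i>L}k_i .
\]
Hence $\eps\to0$ whenever the empirical degree distributions are uniformly integrable. This holds almost surely for independent samples from \emph{any} distribution with a finite mean, with one degree adjusted for parity.

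For a power law, suppose that $O(Nk^{1-\gamma})$ nodes have degree at least $k$, with $\gamma>2$. The $j$th largest degree is then $O((N/j)^{1/(\gamma-1)})$, which gives
\[
\eps=O\bigl(N^{-(\gamma-2)^2/(\gamma-1)^2}\bigr).
\]
By part (a), a number of rounds which depends only on $\gamma$ is then sufficient for Eq.~\ref{eq:main}.

\emph{Solvable cases ---} For $k$-regular graphs we can take $t=1$ and $x^2=p/(1-p)$, with $p=k/(N-1)$. Then
\[
\Z=\binom{N-1}{k}^{N}\bigl[p^p(1-p)^{1-p}\bigr]^{\binom N2},
\]
and Eq.~\ref{eq:one} becomes the known formula for $k=o(N)$~\cite{mw90,mw91,liebenau}. For perfect matchings between two blocks of size $n$, Eq.~\ref{eq:main} gives $\Omega/\Z\sim\sqrt{2\pi n/e}$. This is the known ratio between the permanent of the all-ones matrix and its Bethe approximation~\cite{vontobel}.

A case far above the cutoff consists of $n$ nodes of degree one and a single node of degree $\km\le n/2$. Here $\Omega=\binom n{\km}(n-\km-1)!!$. With $D=n(n-1)/(n-\km)$, the cavity equations give
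\[
\Z=\binom n{\km}\left(\frac{n-1}{\sqrt{D-1}}\right)^{n-\km}\left(1-\frac1D\right)^{\binom n2}.
\]
It follows that $\Omega/\Z\sim\sqrt2\,\exp(1/4-\km^2/4n^2)$. In this family Eq.~\ref{eq:one} therefore holds if and only if $\eps\to0$.

\emph{Spurious blocks ---} Let $\hat{\mathcal S}$ be the logarithm of the right side of Eq.~\ref{eq:main}, without its error term. The cost of describing a partition and its edge counts is~\cite{mdl}
\[
\mathcal L=\ln\binom{B(B+1)/2+E-1}{E}+N\ln B .
\]
We omit the cost of the degrees, which is the same for all partitions.

\begin{corollary}
Fix $c_0\le2$. Let $G$ be uniformly distributed on the simple graphs with given degrees, with $\eps\to0$. With probability $1-O(1/E)$, every partition with $B\ge2$ whose edge counts in $G$ are admissible has $\hat{\mathcal S}+\mathcal L>\hat{\mathcal S}|_{B=1}$.
\end{corollary}

\begin{proof}
A fixed partition induces a given matrix $e_{rs}$ with probability $\Omega/\Omega|_{B=1}$. The error in Theorem~\ref{thm} is uniform, since the theorem holds along every sequence. So if the partition and matrix violate the inequality, this probability is at most $[1+o(1)]e^{-\mathcal L}$. The partition determines the row sums $e_r$, so there are at most $B^N(E+1)^{B(B-1)/2}$ such pairs. Their total probability is $O(E^{1-B})$, and $B$ is bounded.
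\end{proof}

\emph{Origin of the formula ---} Cavity equations for degree-constrained subgraphs are known to give the exponential growth rate of the count when the host graph is locally treelike~\cite{salez}. The cavity method has also been applied heuristically to network entropies~\cite{anand}. Here the host is the complete graph. The ratio $\Omega/\Z$ can be studied through the loop expansion of Chertkov and Chernyak~\cite{chertkov}, but long cycles do not make a small contribution to it.

We remove these cycles by extracting the generating function of multigraphs, which can be integrated exactly. Related separations appear in Refs.~\cite{read,evnin}. In the remaining expansion the cavity equations suppress the diagrams with leaves, and the other diagrams can be summed with a bound which is uniform in the degrees. Only isolated loops and double bonds survive, and they produce the two terms of $\Theta$.

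In summary, the condition $\eps\to0$ suffices to determine the entropy of admissible degree-corrected blockmodels up to a vanishing error. In general the answer is given through the cavity equations, and not in closed form. We have not treated directed graphs, a growing number of blocks, or sequences with $\eps$ of order one, which include dense graphs.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}\textbf{\large Supplemental Material}\end{center}

\section*{I. Solution of the cavity equations}

The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $c_0$ unless stated otherwise. We always take $\eps$ sufficiently small. Put
\[
M=2E,\qquad w_i=k_i/M,\qquad \eta_{ij}=k_ik_j/M .
\]
The $\km$ nodes of largest degree are called \emph{hubs}, with ties broken arbitrarily. A pair of distinct nodes is \emph{heavy} if both are hubs, and \emph{light} otherwise. A node which is not a hub has degree at most $\eps M/\km$. Therefore
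\begin{equation}\label{s:basic}
\frac1M\le w_i\le\eps,\qquad \sum_{\text{hubs}}w_i=\eps,\qquad
\eta_{ij}\le\eps\ \text{ for light pairs},\qquad
\sum_{j:\,ij\text{ heavy}}\eta_{ij}\le\eps k_i .
\end{equation}

\begin{lemma}\label{l:ratio}
Let $a$ be a list indexed by nodes, with $0\le a_l\le Cw_l$ and $\sum_la_l=1+O(\eps+d)$, where $d\ge0$ is small. Then for $1\le n\le\km$,
\[
\sigma_{n-1}(a)/\sigma_n(a)=n\,[1+O(\eps+d)].
\]
\end{lemma}

\begin{proof}
We have $n\sigma_n(a)=\sum_{|I|=n-1}\bigl(\prod_{l\in I}a_l\bigr)\sum_{l\notin I}a_l$. Each set $I$ has fewer than $\km$ elements, so $\sum_{l\in I}a_l\le C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
We use the coordinates $v_{ij}=\ln(x_{ij}/k_i)$, and write
\[
\|v\|=\max_{ij}|v_{ij}|,\qquad [v]=\max_{i,j,j'}|v_{ij}-v_{ij'}| .
\]
Suppose that $\|v\|\le d$, with $d$ small. By Eq.~\ref{s:basic} and $e_r\ge cM$, the left side of Eq.~\ref{eq:t} equals $t_{rs}e_re_s[1+O(\eps+d)]$ whenever $t_{rs}=O(1/M)$. Its unique solution is therefore
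\begin{equation}\label{s:t}
t_{rs}=\frac{e_{rs}}{e_re_s}\,[1+O(\eps+d)].
\end{equation}
Lemma~\ref{l:ratio} now applies to each list $a_i$, also after one or two entries are deleted. In particular, a round maps $v=0$ to a point of norm $O(\eps)$.

Next we differentiate a round in a direction $\dot v$. By Eq.~\ref{eq:t}, the derivative of $-\ln t_{rs}$ is a weighted average of the numbers $\dot v_{ij}+\dot v_{ji}$. Hence $|\dot t_{rs}/t_{rs}|\le2\|\dot v\|$. If $v'$ is the result of applying Eq.~\ref{eq:x}, then
\[
\dot v'_{ij}=-\sum_{l\ne i,j}Q_l\left(\frac{\dot t_{il}}{t_{il}}+\dot v_{li}\right),\qquad
Q_l=\frac{a_{il}X_{k_i}}{1+a_{il}X_{k_i}}-\frac{a_{il}X_{k_i-1}}{1+a_{il}X_{k_i-1}} .
\]
Here $X_n=\sigma_{n-1}/\sigma_n$ is evaluated on $a_i$ without the entries $j$ and $l$, with $X_0=0$, and terms with $t_{il}=0$ are absent. Homogeneity gives $\sum_lQ_l=1$. Newton's inequalities give $X_{k_i-1}\le(1-1/k_i)X_{k_i}$, and so
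\[
Q_l\ge\frac{a_{il}X_{k_i}/k_i}{(1+a_{il}X_{k_i})^2}\ge0 .
\]
If $l$ is not a hub, the middle expression is $a_{il}[1+O(\eps+d)]$. Thus for $i\in r$ the vector $Q$ is within $O(\eps+d)$, in total variation, of the probability vector $\bar a_l=k_le_{rb_l}/(e_re_{b_l})$. Consequently
\[
\dot v'_{ij}=-\sum_{l\ne i}\bar a_l\left(\frac{\dot t_{rb_l}}{t_{rb_l}}+\dot v_{li}\right)+O(\eps+d)\|\dot v\| .
\]
The sum does not depend on $j$. When $i$ is replaced by another node of its block, the sum changes by at most $[\dot v]+C\eps\|\dot v\|$. After the final normalization, the output $v''$ of the round therefore satisfies
\begin{equation}\label{s:contr}
[\dot v'']\le C(\eps+d)\|\dot v\|,\qquad
\|\dot v''\|\le[\dot v]+C(\eps+d)\|\dot v\| .
\end{equation}
In the norm $\|v\|+4[v]$, a round is thus a contraction by a factor $1/2$ on a ball of fixed small radius about $0$. It has a unique fixed point in that ball. It also preserves a ball of radius $O(\eps)$, which contains the fixed point and all iterates of $0$. On this smaller ball, Eq.~\ref{s:contr} shows that two rounds contract $\|\cdot\|$ by a factor $O(\eps)$. The error bound follows because $\ln\Z$ is $O(M)$-Lipschitz in $(v,\ln t)$.

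It remains to show that the normalization is trivial at the fixed point. There Eq.~\ref{eq:x} returns $x'_{ij}=\lambda_rx_{ij}$ for $i\in r$, with some $\lambda_r>0$. We have
\begin{equation}\label{s:incl}
\frac{a_{ij}x'_{ij}}{1+a_{ij}x'_{ij}}=\frac{\partial\ln\sigma_{k_i}(a_i)}{\partial\ln a_{ij}},
\end{equation}
and these numbers sum over $j$ to $k_i$. Their total over $i\in r$ is therefore $e_r$. This total is strictly increasing in $\lambda_r$, and by Eq.~\ref{eq:t} it equals $e_r$ at $\lambda_r=1$. Hence $\lambda_r=1$. Conversely, any solution near $x_{ij}=k_i$ becomes a fixed point in the ball after rescaling, which proves the uniqueness claim.
\end{proof}

From now on $(x,t)$ is this solution. Define
\[
\rho_i=\frac{\sigma_{k_i-1}(a_i)}{\sigma_{k_i}(a_i)},\qquad R_r=\sum_{i\in r}\rho_i,\qquad
\mu_{rs}=\frac{t_{rs}R_rR_s}{1+\delta_{rs}} .
\]
We apply Eq.~\ref{eq:gauge} with $\lambda_r=\sum_st_{rs}R_s=1+O(\eps)$. After this rescaling, Eq.~\ref{s:t} holds with $d=0$, and
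\begin{equation}\label{s:gauge}
\sum_st_{rs}R_s=1,\qquad
\frac{x_{ij}}{k_i},\ \frac{\rho_i}{k_i},\ \frac{R_r}{e_r},\ \frac{\mu_{rs}}{m_{rs}}=1+O(\eps).
\end{equation}

\section*{II. An exact integral representation}

Let $\tau_{rs}$ be symmetric variables, with $\tau_{rs}=0$ when $e_{rs}=0$, and write $\tau_{ij}=\tau_{b_ib_j}$. Then $\Omega$ is the coefficient of $\tau^mz^k$ in
\[
\prod_{i<j}(1+\tau_{ij}z_iz_j)=H(z,\tau)\exp\Bigl(\frac12\sum_{i,j}\tau_{ij}z_iz_j\Bigr),
\qquad
H=\prod_{i<j}(1+\tau_{ij}z_iz_j)e^{-\tau_{ij}z_iz_j}\prod_ie^{-\tau_{ii}z_i^2/2}.
\]
Define the polynomial $\Phi(\tau)=[z^k]\,e^{\sum_iz_i}H(z,\tau)$.

\begin{lemma}\label{l:int}
With $\tau_{rs}=(1+\delta_{rs})\alpha_{rs}/(\xi_r\xi_s)$,
\begin{equation}\label{s:int}
\Omega=2^{-\sum_rm_{rr}}\int_0^\infty\prod_r\xi_r^{e_r}e^{-\xi_r}d\xi_r
\oint\prod_{r\le s}\frac{e^{\alpha_{rs}}\,d\alpha_{rs}}{2\pi\ii\,\alpha_{rs}^{m_{rs}+1}}\;\Phi(\tau).
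\end{equation}
\end{lemma}

\begin{proof}
A monomial $\tau^fz^g$ of $H$ contributes to either side only if $g_i\le k_i$ for all $i$. It satisfies $\bar g_r\equiv\sum_{i\in r}g_i=\sum_s(1+\delta_{rs})f_{rs}$. By the multinomial theorem, its contribution to $\Omega$ is its coefficient times
\[
\frac{\prod_r(e_r-\bar g_r)!\;2^{f_{rr}-m_{rr}}}{\prod_i(k_i-g_i)!\,\prod_{r\le s}(m_{rs}-f_{rs})!},
\]
which is read as zero if some $f_{rs}>m_{rs}$. The gamma integrals and the residues in Eq.~\ref{s:int} give the same number.
\end{proof}

Let $\Phi^+$ be obtained from $\Phi$ by replacing all $\tau_{rs}$, and all coefficients of $H$, by their moduli. The same replacement turns $(1+x)e^{-x}$ into a series bounded by $1+x^2e^x\le\exp[C\min(x,x^2)]$ for $x\ge0$. Using $k!/(k-g)!\le k^g$ and Eq.~\ref{s:basic}, we obtain for $|\tau_{rs}|=O(1/M)$
\begin{equation}\label{s:crude}
\Phi^+(\tau)\prod_ik_i!\le
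\exp\Bigl[C\sum_{i<j}\min(\eta_{ij},\eta_{ij}^2)+C\sum_i\eta_{ii}\Bigr]\le e^{C\eps M}.
\end{equation}
This bound will control the tails of the integral. Near $\tau=t$ we need a much finer estimate.

\section*{III. Expansion around the cavity solution}

Let $\tau_{rs}=t_{rs}e^{\zeta_{rs}}$, where $\zeta$ is complex and $|\zeta|\equiv\max|\zeta_{rs}|\le1$. Then $\operatorname{Re}\tau_{rs}\ge0$. Put $\kappa=\sqrt M\,|\zeta|$ and $h_r=1-\sum_s\tau_{rs}R_s$, and define
\begin{equation}\label{s:T}
T(\zeta)=\exp\Bigl(\frac12\sum_{rs}\tau_{rs}R_rR_s\Bigr)
\frac{\prod_i[z^{k_i}]\,e^{h_{b_i}z}\prod_{j\ne i}(1+\tau_{ij}x_{ji}z)}{\prod_{i<j}(1+\tau_{ij}x_{ij}x_{ji})}.
\end{equation}
At $\zeta=0$ we have $h_r=0$, so that
\begin{equation}\label{s:T0}
T(0)=\Z\,e^{\sum_rR_r/2}\prod_{r\le s}t_{rs}^{m_{rs}},\qquad
T(0)\prod_ik_i!=e^{O(\eps M)},\qquad
\frac{\partial\ln T}{\partial\zeta_{rs}}(0)=m_{rs}-\mu_{rs}.
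\end{equation}
For the second relation, Lemma~\ref{l:ratio} gives $k_i!\,\sigma_{k_i}(a_i)=e^{O(\eps k_i)}$, while the prefactor and the denominator in Eq.~\ref{s:T} are both $e^{M/2+O(\eps M)}$. In the third relation, the prefactor contributes $\mu_{rs}$ and the fields $h$ contribute $-2\mu_{rs}$. By Eqs.~\ref{s:incl} and~\ref{eq:t}, the products over $j$ contribute $2m_{rs}$ and the denominator contributes $-m_{rs}$.

\begin{proposition}\label{p:key}
Define $\Psi$ by
\[
\Phi(\tau)=T(0)\,\exp\Bigl[\sum_{r\le s}(m_{rs}-\mu_{rs})\zeta_{rs}\Bigr]\,\Psi(\zeta).
\]
Then $|\Psi|\le C\exp(C\sqrt\eps\,\kappa^2)$ for $|\zeta|\le1$. Moreover, $\Psi=e^\Theta+o(1)$ as $\eps\to0$, uniformly for bounded $\kappa$.
\end{proposition}

The rest of this section proves the proposition.

\subsection*{A. Factorization}

We extract the coefficient which defines $\Phi$ on the circles $z_i=\rho_ie^{\ii\theta_i}$, with $|\theta_i|\le\pi$. Set
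\[
u_i=z_i-\rho_i,\qquad u_{ij}=\frac{z_i-x_{ij}}{1+\tau_{ij}x_{ji}z_i},\qquad
q_{ij}=\frac{\tau_{ij}x_{ji}\rho_i}{1+\tau_{ij}x_{ji}\rho_i},\qquad
F_{ij}=1+q_{ij}(e^{\ii\theta_i}-1).
\]
Direct multiplication verifies that
\begin{gather*}
1+\tau_{ij}z_iz_j=\frac{(1+\tau_{ij}x_{ji}z_i)(1+\tau_{ij}x_{ij}z_j)}{1+\tau_{ij}x_{ij}x_{ji}}\,(1+\tau_{ij}u_{ij}u_{ji}),
\qquad 1+\tau_{ij}x_{ji}z_i=(1+\tau_{ij}x_{ji}\rho_i)F_{ij},\\
\sum_iz_i-\frac12\sum_{i,j}\tau_{ij}z_iz_j=\frac12\sum_{rs}\tau_{rs}R_rR_s+\sum_ih_{b_i}z_i-\frac12\sum_{i,j}\tau_{ij}u_iu_j .
\end{gather*}
A superscript $0$ will denote evaluation at $\zeta=0$. We give node $i$ the complex weight and average
\[
V_i=e^{-\ii k_i\theta_i+h_{b_i}u_i}\prod_{j\ne i}F_{ij},\qquad
P_i=\int V_i^0\,\frac{d\theta_i}{2\pi},\qquad
\avg g_i=\frac1{P_i}\int g\,V_i\,\frac{d\theta_i}{2\pi}.
\]
With $\avg{\cdot}$ the product of these averages, the identities above give
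\begin{equation}\label{s:exp}
\Phi=T_1\,\Bigl\langle\prod_{i<j}(1+S_{ij}+D_{ij})\prod_i(1+L_i)\Bigr\rangle,
\qquad T=T_1\prod_i\avg1_i .
\end{equation}
Here, with $U=\tau_{ij}u_iu_j$ and $X=\tau_{ij}u_{ij}u_{ji}$,
\[
S_{ij}=X-U,\qquad D_{ij}=(e^{-U}-1+U)+X(e^{-U}-1),\qquad L_i=e^{-\tau_{ii}u_i^2/2}-1,
\]
so that $1+S_{ij}+D_{ij}=(1+X)e^{-U}$. Any pole of $u_{ij}$ is cancelled by the factor $F_{ij}$ in $V_i$. Up to a term independent of $\zeta$, the logarithm of the prefactor $T_1$ is
\[
\sum_{i<j}\Bigl[\ln(1+\tau_{ij}x_{ji}\rho_i)+\ln(1+\tau_{ij}x_{ij}\rho_j)-\ln(1+\tau_{ij}x_{ij}x_{ji})-\tau_{ij}\rho_i\rho_j\Bigr]-\frac12\sum_i\tau_{ii}\rho_i^2 .
\]
Each bracket is $O(\eps\eta_{ij})$ for a light pair and $O(\eta_{ij})$ for a heavy pair. The whole expression is thus analytic and $O(\eps M)$ on $|\zeta|\le1$. The Cauchy estimate and the Schwarz lemma, applied on complex lines through the origin, yield
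\begin{equation}\label{s:T1}
\ln T_1(\zeta)=\ln T(0)+(\text{a linear form in }\zeta)+O(\eps\kappa^2).
\end{equation}

\subsection*{B. Single nodes}

Put $y_i=1+\sqrt{k_i}\,|\theta_i|$ and $\beta_i=\eps\sqrt{k_i}\,|\zeta|=\eps\kappa\sqrt{w_i}$. Note that $|u_i|\le C\sqrt{k_i}\,y_i$. Let $\bar V_i$ be $|V_i|$ with each heavy factor $|F_{ij}|$ replaced by $\max(1,|F_{ij}|)$. Light factors satisfy $F_{ij}=1+O(\eps)$.

\begin{lemma}\label{l:node}
The following hold for $|\zeta|\le1$.

(i) $\bar V_i\,d\theta_i/(2\pi P_i)\le e^{C\beta_i^2}\,d\nu_i$, where the measure $d\nu_i=C\sqrt{k_i}\,e^{-cy_i^2}d\theta_i$ has mass at least $1$.

(ii) If $g$ does not depend on $\zeta$ and $|g|\le y_i^2$, then $\avg g_i$ and $\avg{g/F_{ij}}_i$ differ from their values at $\zeta=0$ by at most $C\beta_ie^{C\beta_i^2}$.

(iii) $|x_{ij}-\rho_i|\le Cq_{ij}^0$, and $\avg{u_i^2}_i^0=-k_i[1+O(\eps)]$.

(iv) $|\avg{u_i}_i|+|\avg{u_{ij}}_i|\le C\sqrt{k_i}\,\beta_ie^{C\beta_i^2}$.

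(v) Let $\ell_i$ be the linear term in the Taylor series of $\avg1_i$ in $\zeta$, and let $n_i=e^{-\ell_i}\avg1_i$. Then $|\ell_i|\le C\beta_i$ and $|n_i|\le\exp(C\eps w_i\kappa^2)$. If $\beta_i\le1$, then $n_i=1+O(\eps w_i\kappa^2)$.
\end{lemma}

\begin{proof}
(i) The number $P_i$ is the probability that a sum of independent Bernoulli variables with means $q_{ij}^0$ equals $k_i$. By the definition of $\rho_i$, the values $k_i$ and $k_i-1$ are equally likely. The distribution is log-concave, so both are modes. Its variance is at most $2k_i$, and Chebyshev's inequality gives $P_i\ge c/\sqrt{k_i}$.

Let $G=h_{b_i}u_i+\sum_{j:\,ij\text{ light}}\ln F_{ij}$. We have $|F_{ij}^0|^2=1-2q_{ij}^0(1-q_{ij}^0)(1-\cos\theta_i)$. The light $q_{ij}^0$ are $O(\eps)$, and they sum to $k_i[1+O(\eps)]$. Hence $\operatorname{Re}G^0\le-ck_i\theta_i^2$. For $r=b_i$, Eqs.~\ref{s:basic} and~\ref{s:gauge} give the cancellation
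\[
\frac{\partial G}{\partial\zeta_{rs}}
=\tau_{rs}u_i\Bigl(-R_s+\sum_{j\in s:\ ij\text{ light}}x_{ji}[1+O(\eps)]\Bigr)=O(\eps k_i|\theta_i|).
\]
A heavy factor has $|F_{ij}^0|\le1$ and $|\partial_\zeta F_{ij}|\le C\eta_{ij}|\theta_i|$, and these derivative bounds sum to $O(\eps k_i|\theta_i|)$. Therefore
\begin{equation}\label{s:V}
\bar V_i\le e^{-ck_i\theta_i^2+C\eps k_i|\zeta||\theta_i|}\le e^{-c'k_i\theta_i^2+C\beta_i^2},
\qquad |\partial_\zeta V_i|\le C\eps k_i|\theta_i|\,\bar V_i .
\end{equation}
The first bound proves the domination. The mass is at least $1$ because $\avg1_i^0=1$.

(ii) Integrate the second bound of Eq.~\ref{s:V} along the segment from $0$ to $\zeta$, and use $\eps k_i|\theta_i||\zeta|\le\beta_iy_i$. The same bounds hold, up to a constant factor, when one factor $F_{ij}$ is omitted from $V_i$.

(iii) In this step $\zeta=0$. The definition of $\rho_i$ gives $\avg{u_i}_i=0$, and the cavity equation gives
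\begin{equation}\label{s:center}
\avg{u_{ij}}_i=\frac{\sigma_{k_i-1}(a_{i\setminus j})-x_{ij}\sigma_{k_i}(a_{i\setminus j})}{\sigma_{k_i}(a_i)}=0 .
\end{equation}
Since $1/F_{ij}=1-q_{ij}u_i/(\rho_iF_{ij})$, it follows that
\[
(x_{ij}-\rho_i)\avg{1/F_{ij}}_i=\avg{u_i/F_{ij}}_i=-\frac{q_{ij}}{\rho_i}\avg{u_i^2/F_{ij}}_i=O(q_{ij}),
\]
where the last step uses (i). Also $\avg{1/F_{ij}}_i=(1+a_{ij}\rho_i)/(1+a_{ij}x_{ij})=1+O(\eps)$, which proves the first claim. Next, the integral of $d(u_iV_i)/d\theta_i$ vanishes. Together with $\avg{u_i}_i=0$, this gives
\[
\sum_jq_{ij}(1-q_{ij})\avg{u_i^2/F_{ij}}_i=-\rho_i^2 .
\]
The light terms sum to $k_i\avg{u_i^2}_i+O(\eps k_i^2)$, and the heavy terms to $O(\eps k_i^2)$. This proves the second claim.

(iv) Both averages vanish at $\zeta=0$. By (iii), $|z_i-x_{ij}|\le C\sqrt{k_i}\,y_i$. Apply (ii) to suitable multiples of $u_i$ and of $z_i-x_{ij}$, and use $|1+\tau_{ij}x_{ji}\rho_i|\ge1$.

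(v) By (ii), $|\ell_i|\le C\beta_i$ and $|n_i-1|\le C\beta_ie^{C\beta_i^2}$. This suffices when $\beta_i>1$, because $\beta_i^2\le\eps w_i\kappa^2$. The region $\beta_i\le1$ is the polydisc of radius $d=\min\{1,1/(\eps\sqrt{k_i})\}$. Since $n_i-1$ vanishes to second order at the origin, the Schwarz lemma gives there
\[
|n_i-1|\le C\eps\sqrt{k_i}\,|\zeta|^2/d\le C\eps k_i|\zeta|^2=C\eps w_i\kappa^2 .\qedhere
\]
\end{proof}

By Eqs.~\ref{s:T0} and~\ref{s:exp}, the linear form in Eq.~\ref{s:T1} plus $\sum_i\ell_i$ equals $\sum_{r\le s}(m_{rs}-\mu_{rs})\zeta_{rs}$. Hence
\begin{equation}\label{s:Psi}
\Psi=e^{O(\eps\kappa^2)}\,e^{-\sum_i\ell_i}\,
\Bigl\langle\prod_{i<j}(1+S_{ij}+D_{ij})\prod_i(1+L_i)\Bigr\rangle .
\end{equation}

\subsection*{C. Summation of the diagrams}

Expand the products in Eq.~\ref{s:Psi}. Each term is a \emph{diagram} made of single bonds $S_{ij}$, double bonds $D_{ij}$ and loops $L_i$, with at most one bond on each pair. A single bond adds $1$ to the \emph{valence} of each of its nodes, while a double bond or a loop adds $2$. The \emph{support} is the set of nodes of positive valence, and a \emph{leaf} is a node of valence $1$.

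Let $\omega_i=w_i/\eps$ for hubs, and $\omega_i=w_i$ otherwise. Then $\omega_i\le1$ and $\sum_i\omega_i\le2$. Put
\[
A_i=\omega_iy_i^2,\qquad \chi_{ij}=C\sqrt{w_iw_j}\,y_iy_j .
\]
Since $y_i\le C\sqrt{k_i}$, we have $\chi_{ij}\le C\eta_{ij}$.

\emph{A bound for one diagram.} By Lemma~\ref{l:node}(iii), $|F_{ij}u_{ij}|\le C\sqrt{k_i}\,y_i$ for every pair, and $u_{ij}=u_i+O(\eps\sqrt{k_i}\,y_i)$ for light pairs. Each $u_{ij}$ occurs at most once in a diagram. Once the weights $|V_i|$ are replaced by $\bar V_i$, we may therefore bound both $|U|$ and $|X|$ by $\chi_{ij}$. For a light pair we may also bound $|X-U|$ by $C\eps\chi_{ij}$. In the same sense,
\[
|S_{ij}|\le C\eps\sqrt{A_iA_j},\qquad |D_{ij}|\le2\chi_{ij}^2e^{\chi_{ij}},\qquad |L_i|\le\chi_{ii}e^{\chi_{ii}} .
\]

We integrate over the leaves, and over the nodes outside the support, before taking any absolute values. A node outside the support gives $n_i$. By Lemma~\ref{l:node}(iv), a single bond which ends at a leaf is bounded by $C\chi_{ij}$ times a factor $\beta_le^{C\beta_l^2}$ for each of its leaves $l$. Since $\beta_l\le\eps\kappa\sqrt{A_l}$, we can move a factor $\sqrt\eps$ from a leaf to its bond. We may then reinsert an integral over $\nu_l$, because $y_l\ge1$ and $\nu_l$ has mass at least $1$.

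Using Lemma~\ref{l:node}(i) and (v), a diagram with support $I$ of size $n$ thus contributes to $|\Psi|$ at most $C^ne^{C\eps\kappa^2}\int W\prod_{i\in I}d\nu_i$, where
\begin{equation}\label{s:W}
W=\prod_{\text{single}}C\sqrt{\eps A_iA_j}\ \prod_{\text{leaves}}\kappa\sqrt{\eps A_i}\
\prod_{\text{double}}2\chi_{ij}^2e^{\chi_{ij}}\ \prod_{\text{loops}}\chi_{ii}e^{\chi_{ii}} .
\end{equation}

\emph{The sum over diagrams.} Fix $I$ and the angles. Let $K\ge1$ be a constant to be chosen below, and put
\[
\Lambda_i^2=\max\Bigl(1,\frac K{nA_i}\Bigr),\qquad
\tilde\chi_{ij}=\Lambda_i\Lambda_j\chi_{ij},\qquad Y=\sum_{i\in I}y_i^2\ge n .
\]
If the leaf factor is counted as one more unit of valence, every node of $I$ has valence at least $2$. Inserting a factor $\Lambda_i\ge1$ for each unit of valence therefore multiplies $W$ by at least $\prod_{i\in I}\Lambda_i^2$. We then drop all restrictions on the diagram, and obtain
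\begin{equation}\label{s:gen}
\sum_{\text{support }I}W\le\prod_i\frac{nA_i}K\
\prod_{i<j}\Bigl(1+C\Lambda_i\Lambda_j\sqrt{\eps A_iA_j}\Bigr)\Bigl(1+2\tilde\chi_{ij}^2e^{\tilde\chi_{ij}}\Bigr)
\prod_i\Bigl(1+\kappa\Lambda_i\sqrt{\eps A_i}\Bigr)\Bigl(1+\tilde\chi_{ii}e^{\tilde\chi_{ii}}\Bigr),
\end{equation}
with all indices in $I$. The Cauchy--Schwarz inequality and $w_i\le\eps$ give
\[
\sum_i\Lambda_i\sqrt{A_i}\le\sqrt{Kn}+\sqrt{2Y}\le3\sqrt{KY},\qquad
\sum_{i:\,\Lambda_i>1}\Lambda_i^2w_iy_i^2\le K,\qquad
\sum_i\Lambda_i^2w_iy_i^2\le K+\eps Y .
\]
We use these inequalities to bound the logarithms of the four kinds of factors in Eq.~\ref{s:gen}.
\begin{itemize}
\item The single bonds give at most $CK\sqrt\eps\,Y$.
\item The leaves give at most $3\kappa\sqrt{\eps KY}\le\sqrt\eps\,\kappa^2+CK\sqrt\eps\,Y$.
\item The loops give at most $2\sum_i\tilde\chi_{ii}\le C(K+\eps Y)$.
\item A double bond gives at most $C\min(\tilde\chi_{ij},\tilde\chi_{ij}^2)$. Over the pairs with $\Lambda_i\Lambda_j>1$, we have $\sum\tilde\chi_{ij}^2\le CK(K+\eps Y)$. Over the other light pairs, $\sum\chi_{ij}^2\le C\eps\sum\chi_{ij}\le C\eps Y$. Over the other heavy pairs, $\sum\chi_{ij}\le C(\sum_{\text{hubs}}w_i)Y=C\eps Y$.
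\end{itemize}
Altogether,
\[
\sum_{\text{support }I}W\le e^{CK^2+\sqrt\eps\,\kappa^2}\prod_{i\in I}\frac{n\omega_i}K\,y_i^2e^{CK\sqrt\eps\,y_i^2}.
\]
When $\eps$ is small in terms of $K$, the integral of $y_i^2e^{CK\sqrt\eps\,y_i^2}$ against $\nu_i$ is bounded by a constant which does not depend on $K$. Also $\sum_{|I|=n}\prod_{i\in I}\omega_i\le2^n/n!$, and $n^n\le e^nn!$. The diagrams with support of size $n$ therefore contribute at most $(C/K)^n\exp(CK^2+C\sqrt\eps\,\kappa^2)$. Fixing $K$ large enough, we can write this bound as
\begin{equation}\label{s:geom}
C\,2^{-n}\exp(C\sqrt\eps\,\kappa^2).
\end{equation}
Summing over $n$, and adding the empty diagram, proves the first claim of Proposition~\ref{p:key}.

\emph{The limit.} Now let $\kappa$ be bounded. By Eq.~\ref{s:geom}, it suffices to treat each fixed $n$, and implied constants may now depend on $n$ and on the bound for $\kappa$. There are finitely many shapes of diagram on $n$ nodes. The exponentials in Eq.~\ref{s:W} are integrable against the $\nu_i$, since $\chi_{ij}\le C\eps(y_i^2+y_j^2)$.

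A shape which contains a single bond contributes $O(\sqrt\eps)$, because each of its nodes carries at least one full power of $\omega_i$. In any other shape, a node of valence $2p$ carries the factor $w_i^p$. This factor sums to at most $\eps$ if $p\ge2$, or if the node is restricted to be a hub. Up to an error $O(\sqrt\eps)$, we are left with disjoint loops and double bonds on nodes which are not hubs.

For such a double bond,
\[
D_{ij}=-U^2/2+O\bigl[(\eps+\chi_{ij})\chi_{ij}^2e^{\chi_{ij}}\bigr].
\]
Moreover $|\zeta|=\kappa/\sqrt M=O(\sqrt\eps)$. Parts (ii) and (iii) of Lemma~\ref{l:node} now give
\[
\avg{\avg{D_{ij}}_i}_j=-\tfrac12t_{ij}^2k_ik_j+O(\sqrt\eps\,w_iw_j),\qquad
\avg{L_i}_i=\tfrac12t_{ii}k_i+O(\sqrt\eps\,w_i).
\]
By Eq.~\ref{s:t}, the sums of these quantities over pairs and over nodes are, up to $O(\sqrt\eps)$,
\[
\Theta_2=-\frac14\sum_{rs}\frac{e_{rs}^2}{e_re_s},\qquad\Theta_1=\frac12\sum_r\frac{e_{rr}}{e_r}.
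\]
The requirement that bonds and loops be disjoint changes the total by $O(\max_iw_i)=O(\eps)$. By Lemma~\ref{l:node}(v), the factors $e^{-\ell_i}$ on the support and $n_i$ outside it have product $1+o(1)$. The diagrams with $p$ loops and $p'$ double bonds thus contribute $\Theta_1^p\Theta_2^{p'}/(p!\,p'!)+o(1)$. Summing over $p$ and $p'$ gives $\Psi=e^{\Theta_1+\Theta_2}+o(1)$, which completes the proof of Proposition~\ref{p:key}. \qed

\section*{IV. Evaluation of the integral}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
In Eq.~\ref{s:int} we substitute $\xi_r=R_re^{\psi_r}$ and $\alpha_{rs}=\mu_{rs}e^{\ii\phi_{rs}}$. Then $\tau_{rs}=t_{rs}e^{\zeta_{rs}}$, with $\zeta_{rs}=\ii\phi_{rs}-\psi_r-\psi_s$. Eq.~\ref{s:gauge} gives $\sum_s(1+\delta_{rs})\mu_{rs}=R_r$. Together with Eq.~\ref{s:T0}, this yields the two exact identities
\begin{gather}
2^{-\sum_rm_{rr}}\prod_rR_r^{e_r}e^{-R_r}\prod_{r\le s}\mu_{rs}^{-m_{rs}}e^{\mu_{rs}}\;T(0)=\Z,\label{s:peak}\\
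\sum_{r\le s}(m_{rs}-\mu_{rs})\zeta_{rs}=\ii\sum_{r\le s}(m_{rs}-\mu_{rs})\phi_{rs}-\sum_r(e_r-R_r)\psi_r .\notag
\end{gather}

Let $\mathcal B$ be the box in which all $|\psi_r|$ and $|\phi_{rs}|$ are at most $1/3$. On it $|\zeta|\le1$, and its contribution to $\Omega$ is
\[
\Z\int_{\mathcal B}\Psi(\zeta)\prod_re^{-R_r(e^{\psi_r}-1-\psi_r)}R_re^{\psi_r}d\psi_r
\prod_{r\le s}e^{\mu_{rs}(e^{\ii\phi_{rs}}-1-\ii\phi_{rs})}\frac{d\phi_{rs}}{2\pi}.
\]
All $R_r$ and $\mu_{rs}$ which appear are of order $M$. The exponential factors are therefore bounded by $C\exp[-cM(|\psi|^2+|\phi|^2)]$, which dominates the growth of $\Psi$ allowed by Proposition~\ref{p:key}. We rescale $\psi$ and $\phi$ by $\sqrt M$. Since $M\ge1/\eps\to\infty$ and $\Theta$ is bounded, dominated convergence shows that the contribution of $\mathcal B$ is
\[
[1+o(1)]\,\Z\,e^\Theta\,\frac{\prod_r\sqrt{2\pi R_r}}{\prod_{r\le s}\sqrt{2\pi\mu_{rs}}}.
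\]
By Eq.~\ref{s:gauge}, this is the right side of Eq.~\ref{eq:main}.

Outside $\mathcal B$ we use $|\Phi|\le\Phi^+$. The degree of $\Phi^+$ in $1/\xi_r$ is at most $e_r$, so $\Phi^+\prod_r\xi_r^{e_r}$ is nondecreasing in each $\xi_r$. In this product we may thus replace $\xi_r$ by $\xi_r^*=\max(\xi_r,R_r/10)$. After the replacement $|\tau_{rs}|=O(1/M)$, and Eqs.~\ref{s:crude} and~\ref{s:T0} give $\Phi^+\le e^{C\eps M}T(0)$. By Eq.~\ref{s:peak}, the complement of $\mathcal B$ contributes at most
\[
\Z\,e^{C\eps M}\int_{\mathcal B^c}\prod_r\Bigl(\frac{\xi_r^*}{R_r}\Bigr)^{e_r}e^{R_r-\xi_r}d\xi_r
\prod_{r\le s}e^{-\mu_{rs}(1-\cos\phi_{rs})}\frac{d\phi_{rs}}{2\pi}.
\]
Since $e_r=R_r[1+O(\eps)]$, each of these one-dimensional integrals is at most $CMe^{C\eps M}$. It is at most $e^{-cM}$ when its variable is restricted to lie outside the box. The total is therefore $O(\Z e^{-c'M})$, which is negligible.
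\end{proof}

\end{document}
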